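\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}[thm]{Problem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{ass}{Assumption}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\bA}{\mathbf A}
\newcommand{\bC}{\mathbf C}
\newcommand{\bE}{\mathbf E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cD}{\mathcal D}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ran}{ran}

\begin{document}

\title{Linear-Quadratic Control of Mean-Field Stochastic Differential Equations with Jumps of Infinite Variance}
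\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
This paper treats a finite-horizon linear-quadratic control problem for mean-field stochastic differential equations with jumps and deterministic coefficients. The large jumps need only have a first moment. The weights are nonnegative and uniformly positive in the control, but they may be non-integrable or take the value $+\infty$. First, we show that the value is the limit of the values of truncated problems, and that a unique optimal control exists whenever the value is finite. Second, two examples with constant coefficients show that the stochastic Hamilton system can fail at the optimum and that the value can blow up at an interior time. Third, we introduce two Riccati equations for $[0,\infty]$-valued quadratic forms and prove that they have a minimal solution. This solution gives the value, the initial states of finite cost, and a state feedback representation of the optimal control.
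\end{abstract}

\section{Introduction}

\subsection{Notations}

Fix $T>0$ and a $\sigma$-finite measure $\nu$ on a standard Borel space $\Theta$. A complete probability space carries three independent objects: a $\sigma$-field $\mathscr F_0$, a Brownian motion $W=(W_1,\dots,W_d)$ with $d\ge1$, and a Poisson random measure $\mu$ with intensity $\nu(d\theta)dt$. They generate the augmented filtration $(\mathscr F_t)$, and $\tilde\mu=\mu-\nu(d\theta)dt$. The letter $c$ denotes constants that may change from line to line. We also use the following notation.

\begin{itemize}
\item $S^n$, $S^n_+$: the symmetric and the nonnegative definite $n\times n$ matrices. For $Y\in S^n$ we write $Y[x]=\langle Yx,x\rangle$, and $Y^+$ is the Moore--Penrose inverse.
\item $\eta^\circ=\eta-\E\eta$: the centred part of an integrable random vector.
\item $S^p_{\mathscr F}$: the adapted c\`adl\`ag processes with $\E\sup_t|X(t)|^p<\infty$.
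\item $\|\phi\|=(\E\int|\phi|^2dt)^{1/2}$ and $\|\phi\|_*=\E(\int|\phi|^2dt)^{1/2}$, over the time interval in use. Minkowski's and Jensen's inequalities give $\|\E\phi\|_*\le\|\phi\|_*\le\|\phi\|$.
\item A \emph{form} on $\R^n$: a function $P[\cdot]:\R^n\to[0,\infty]$ that is a nonnegative quadratic form on a subspace $\dom P$ and equals $+\infty$ elsewhere. Its restriction to $\dom P$ is its \emph{finite part}.
\item The \emph{resolvent} of a form $P$: the matrix $Z$ equal to $(I+P)^{-1}$ on $\dom P$ and to $0$ on $(\dom P)^\perp$. Thus $\dom P=\ran Z$.
\end{itemize}

A form and its resolvent are related by
\begin{equation}\label{conj}
P[x]+|x|^2=\sup_y\{2\langle x,y\rangle-Z[y]\},\qquad
Z[y]=\sup_x\{2\langle x,y\rangle-P[x]-|x|^2\}.
\end{equation}
Hence $P\mapsto Z$ is an order-reversing bijection onto $\{0\le Z\le I\}$. Moreover, the limit of an increasing sequence of forms is the form whose resolvent is the limit of the resolvents (compare \cite{Simon}). A family $P(t)$ of forms is \emph{Borel} if its resolvent is Borel. Cutting off the eigenvalues, including $+\infty$, at level $k$ shows that the Borel families are exactly the increasing limits of bounded Borel $S^n_+$-valued functions. In particular, sums of Borel families are Borel.

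\subsection{Formulation of Problem}

An \emph{initial pair} $(s,\xi)$ consists of a time $s\in[0,T]$ and a square-integrable $\mathscr F_s$-measurable random vector $\xi$ in $\R^n$. The state equation on $[s,T]$ is
\begin{equation}\label{state}
\left\{\begin{aligned}
dX={}&(AX+\bar A\E X+Bu+\bar B\E u)\,dt
+\sum_{i=1}^d(C_iX+\bar C_i\E X+D_iu+\bar D_i\E u)\,dW_i\\
&+\int_\Theta\big(E(\theta)X_-+\bar E(\theta)\E X_-+F(\theta)u+\bar F(\theta)\E u\big)\,\tilde\mu(d\theta,dt),\\
X(s)={}&\xi .
\end{aligned}\right.
\end{equation}
All coefficients are deterministic matrices depending on $t$. A control is \emph{admissible}, written $u\in\mathcal A$, if it is predictable, $\R^m$-valued and $\|u\|<\infty$.

For $z=(x,u)\in\R^{n+m}$ put
\[
\bA z=Ax+Bu,\qquad \bC_iz=C_ix+D_iu,\qquad \bE z=Ex+Fu .
\]
A hat means that the barred coefficients are added; for instance, $\hat\bA z=(A+\bar A)x+(B+\bar B)u$. With $z(t)=(X(t-),u(t))$, the cost functional is
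\begin{equation}\label{cost}
J(s,\xi;u)=\E\Big\{\int_s^T\big(\ell(t)[z(t)^\circ]+\hat\ell(t)[\E z(t)]\big)dt
+g[X(T)^\circ]+\hat g[\E X(T)]\Big\}\in[0,\infty].
\end{equation}

\begin{pro}\label{prob}
Determine $V(s,\xi)=\inf_{u\in\mathcal A}J(s,\xi;u)$. When $V(s,\xi)<\infty$, find a control that attains it.
\end{pro}

Such a control is called \emph{optimal}. Our hypotheses are the following.

\begin{ass}\label{A1}
All coefficients are Borel. The matrices $\bA,\hat\bA,\bC_i,\hat\bC_i$ are bounded, and $\gamma=|\bE|+|\hat\bE|$ satisfies
\begin{equation}\label{first}
\sup_{t}\int_\Theta\big(\gamma(t,\theta)^2\wedge\gamma(t,\theta)\big)\,\nu(d\theta)<\infty .
\end{equation}
\end{ass}

\begin{ass}\label{A2}
The weights $g,\hat g$ are forms on $\R^n$. For some $\delta>0$, both $\ell(t)[z]-\delta|u|^2$ and $\hat\ell(t)[z]-\delta|u|^2$ are Borel families of forms on $\R^{n+m}$.
\end{ass}

Condition \eqref{first} admits multiplicative $\alpha$-stable noise for every $1<\alpha<2$. For time-independent coefficients it is exactly the condition under which the compensated integrals of $\bE$ and $\hat\bE$ are defined \cite[Theorem II.1.33]{JS}. Assumption \ref{A2} requires no integrability in time. Through infinite weights it allows arbitrary measurable linear equality constraints on $z^\circ$ and on $\E z$.

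We call the data \emph{classical} if, in addition, $\sup_t\int\gamma^2d\nu<\infty$ and the weights are bounded matrices. The problem of Tang and Meng \cite{TM} has classical data, with $\nu(\Theta)<\infty$ and
\[
\ell=\operatorname{diag}(Q,N),\quad \hat\ell=\operatorname{diag}(Q+\bar Q,N+\bar N),\quad g=G,\quad \hat g=G+\bar G .
\]
The \emph{problem without mean field} is obtained by replacing every hatted datum by the unhatted one. Its cost is $\E\{\int_s^T\ell[z]dt+g[X(T)]\}$.

The state need not be square integrable, so we solve \eqref{state} in $S^1_{\mathscr F}$.

\begin{lem}\label{wp}
Under Assumption \ref{A1}, equation \eqref{state} has a unique solution $X\in S^1_{\mathscr F}$ for each $u\in\mathcal A$. This remains true if a process $R\in S^1_{\mathscr F}$ is added to the right side of the integrated equation, and
\begin{equation}\label{est}
\E\sup_t|X(t)|\le c\big(\E|\xi|+\|u\|_*+\E\sup_t|R(t)|\big).
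\end{equation}
The same holds on subintervals. The constant depends only on $T$, the dimensions and the bounds in Assumption \ref{A1}.
\end{lem}

\begin{proof}
Define the matrix martingale $M$ by $dM=\sum_i\bC_i\,dW_i+\int_\Theta\bE\,\tilde\mu(d\theta,dt)$, and define $\hat M$ likewise. Then \eqref{state} reads
\begin{equation}\label{short}
dX=(\bA z^\circ+\hat\bA\,\E z)\,dt+dM\,z^\circ+d\hat M\,\E z .
\end{equation}
For predictable $\phi$ we have
\begin{equation}\label{bdg}
\E\sup_t\Big|\int_s^tdM\,\phi\Big|+\E\sup_t\Big|\int_s^td\hat M\,\phi\Big|\le c\|\phi\|_* .
\end{equation}
Indeed, the Brownian part and the jumps with $\gamma\le1$ give a locally square-integrable martingale $K$ with $\langle K\rangle_T\le c\int|\phi|^2dt$, and $\E\sup|K|\le c\,\E\langle K\rangle_T^{1/2}$ by Lenglart's inequality. The remaining part has expected total variation at most $2\E\iint\gamma1_{\{\gamma>1\}}|\phi|\,d\nu\,dt\le c\|\phi\|_*$.

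On an interval of length $h$ we have $\|X_-\|_*\le\sqrt h\,\E\sup|X|$. The Picard map is therefore a contraction in $S^1_{\mathscr F}$ for small $h$, for any integrable initial value. Finitely many such steps give the solution and \eqref{est}.
\end{proof}

\subsection{Related Development and Contributions of this Paper}

Yong \cite{Yong} solved the mean-field linear-quadratic (LQ) problem with Brownian noise by means of two Riccati equations. Tang and Meng \cite{TM} added Poisson jumps. Their main theorem expresses the optimal control in feedback form and the value through the Riccati solutions. The theory now covers indefinite weights \cite{Sun,LLY,WW}, an infinite horizon \cite{WXY}, and random coefficients \cite{XX,TX,WY}. For jumps and random coefficients without mean field, see \cite{ZDM,DWXZ}. All these works use square-integrable noise, so the jump terms in their Riccati equations are finite matrices.

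Two other lines of work are close to ours. Barratt and Boyd \cite{BB} carry out dynamic programming with extended-valued quadratic functions in discrete time. In continuous time, penalization and minimal supersolutions are used for terminal constraints by Kruse and Popier \cite{KP} and, for matrix Riccati equations, by Ackermann, Kruse, Petrov and Popier \cite{AKPP}. In \cite{AKPP} the coefficients are random, the state has no martingale part, and the solution is finite before $T$. We take the ideas of monotone approximation and minimality from these papers.

The present paper removes the second moment of the jumps, and every upper bound on the weights, from the feedback and value formulas of \cite{TM}. To our knowledge, no earlier Riccati theory in continuous time covers multiplicative jumps of infinite variance, even without mean field. The difficulty is that the jump term becomes a constraint which depends on the unknown Riccati solution. That solution may be infinite outside a moving subspace at every time, so It\^o's formula and completion of squares cannot be applied to it.

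Section 2 proves existence and uniqueness of the optimal control by truncation. Section 3 shows why the decoupling method of \cite{TM} is unavailable. Section 4 formulates the Riccati equations and proves the main result, Theorem \ref{main}, under Assumptions \ref{A1} and \ref{A2} alone. The key step is to impose the candidate feedback law as a further constraint and to show, by a comparison principle, that the value does not increase. We then treat constant data with a positive definite terminal weight, and indefinite weights that admit a compensator. The coefficients are deterministic throughout, so our results do not contain those on random coefficients.

\section{Existence and Uniqueness of Optimal Control}

We begin with classical data. For a form or symmetric matrix $P$ put, whenever it makes sense,
\begin{equation}\label{noise}
\cN(t,P)[z]=\sum_{i=1}^dP[\bC_i(t)z]+\int_\Theta P[\bE(t,\theta)z]\,\nu(d\theta),
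\end{equation}
and define $\hat\cN$ with the hatted coefficients. For Lipschitz matrix functions $P,\Pi$ let
\begin{equation}\label{Hcl}
\begin{aligned}
H(t;x,u)&=\dot P[x]+2\langle Px,\bA z\rangle+\ell[z]+\cN(P)[z],\\
\hat H(t;x,u)&=\dot\Pi[x]+2\langle\Pi x,\hat\bA z\rangle+\hat\ell[z]+\hat\cN(P)[z].
\end{aligned}
\end{equation}
The next lemma is the result of \cite{Yong,TM}, with cross terms allowed.

\begin{lem}\label{classical}
For classical data there are unique Lipschitz functions $P,\Pi:[0,T]\to S^n_+$ such that $P(T)=g$, $\Pi(T)=\hat g$ and $\min_uH=\min_u\hat H=0$ for a.e.\ $t$ and all $x$. The minimizers are $Kx$ and $\hat Kx$ with bounded $K,\hat K$, and $H\ge\delta|u-Kx|^2$. Moreover,
\begin{equation}\label{value}
V(s,\xi)=\E P(s)[\xi^\circ]+\Pi(s)[\E\xi].
\end{equation}
The control $u^*$ generated by the feedback $u=KX_-^\circ+\hat K\E X$ is optimal, and $J(s,\xi;u)\ge V(s,\xi)+\delta\|u-u^*\|^2$ for all $u\in\mathcal A$.
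\end{lem}

\begin{proof}
For small $\varepsilon>0$ and $P>-\varepsilon I$, the $uu$-blocks of $H$ and $\hat H$ are at least $\delta I/2$. In this region the two equations form a locally Lipschitz differential system with bounded measurable coefficients. On an interval of existence $[s,T]$, It\^o's formula and $\E z^\circ=0$ give
\[
J(s,\xi;u)=\E P(s)[\xi^\circ]+\Pi(s)[\E\xi]+\E\int_s^T\big(H(t;z^\circ)+\hat H(t;\E z)\big)dt .
\]
Hence the feedback is optimal and \eqref{value} holds. For $s>0$ take $\xi=x$ and $\xi=x\operatorname{sign}W_1(s)$, and use $0\le V\le J(s,\xi;0)$. This gives $0\le P,\Pi\le cI$, so the solution is global and both $uu$-blocks are at least $\delta I$. The last inequality holds because $J-\delta\|u\|^2$ is convex and $u^*$ minimizes the quadratic functional $J$.
\end{proof}

Now consider general data. Choose bounded Borel matrix weights $\ell_k,\hat\ell_k,g_k,\hat g_k$ that satisfy Assumption \ref{A2} with the same $\delta$ and increase to the given weights. Multiply $\bE$ and $\hat\bE$ by $1_{\{\gamma\le k\}}$. The resulting \emph{$k$-th problem} has classical data, and its objects carry the index $k$. In particular, $(u_k,X_k)$ is its optimal pair for a fixed $(s,\xi)$.

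\begin{lem}\label{jensen}
Let Assumptions \ref{A1} and \ref{A2} hold. For $u\in\mathcal A$ and $l\ge k$,
\begin{equation}\label{gap}
J(s,\xi;u)\ge V_k(s,\xi)+\delta\|u-u_k\|^2,\qquad
V_l(s,\xi)\ge V_k(s,\xi)+\delta\|u_l-u_k\|^2 .
\end{equation}
\end{lem}

\begin{proof}
Let $(\mathscr G_t)_{t\ge s}$ be the augmented filtration generated by $\mathscr F_s$, $W$ and the restriction of $\mu$ to $\{\gamma\le k\}$. The other points of $\mu$ after time $s$ are independent of $\mathscr G_T$. Thus $\E[\eta|\mathscr G_T]=\E[\eta|\mathscr G_t]$ for integrable $\mathscr F_t$-measurable $\eta$.

For predictable $\phi$ with $\|\phi\|_*<\infty$, let $\tilde\phi$ be $\mathscr G$-predictable and equal a.e.\ to $\E[\phi(t)|\mathscr G_T]$. The conditional Minkowski inequality gives $\|\tilde\phi\|_*\le\|\phi\|_*$. We claim that
\[
\E\Big[\int_s^tdM\,\phi\,\Big|\,\mathscr G_T\Big]=\int_s^tdM_k\,\tilde\phi ,
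\]
and likewise for $\hat M$. Suppose first that $\phi=\eta1_{(a,b]}$ with $\eta$ bounded and $\mathscr F_a$-measurable. The claim then holds because the increments of $M_k$ are $\mathscr G_T$-measurable, while those of $M-M_k$ after time $a$ are centred and independent of $\mathscr F_a\vee\mathscr G_T$. The general case follows by density and \eqref{bdg}.

Conditioning \eqref{short} now shows that $\E[X(t)|\mathscr G_T]$ is the state of the $k$-th problem under the control $\tilde u$. Conditioning preserves means. Apply Jensen's inequality to the convex functions $\ell_k-\delta|u|^2$ and $g_k$, and then Lemma \ref{classical}:
\[
J(s,\xi;u)\ge J_k(s,\xi;\tilde u)+\delta\|u-\tilde u\|^2
\ge V_k+\delta\|\tilde u-u_k\|^2+\delta\|u-\tilde u\|^2 .
\]
The feedback control $u_k$ is $\mathscr G$-predictable, so $u-\tilde u$ is orthogonal to $\tilde u-u_k$. This proves the first inequality. The same argument, applied to the $l$-th problem and $u=u_l$, proves the second.
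\end{proof}

\begin{thm}\label{exist}
Let Assumptions \ref{A1} and \ref{A2} hold. Then $P_k$ and $\Pi_k$ increase to Borel families of forms $P$ and $\Pi$, and \eqref{value} holds in $[0,\infty]$. If $V(s,\xi)<\infty$, there is a unique optimal control $u^*$, and
\[
\delta\|u^*-u_k\|^2\le V(s,\xi)-V_k(s,\xi)\longrightarrow0 .
\]
\end{thm}

\begin{proof}
By \eqref{gap}, $V_k$ increases and $V_k\le V$. The two choices of $\xi$ in the proof of Lemma \ref{classical}, together with continuity at $s=0$, show that $P_k$ and $\Pi_k$ increase. By monotone convergence, $v=\lim V_k(s,\xi)$ equals the right side of \eqref{value}. If $v=\infty$, nothing remains to be proved.

Let $v<\infty$. By \eqref{gap}, $u_k$ converges in $\mathcal A$ to some $u^*$. Let $X^*$ be its state and $z^*=(X^*_-,u^*)$. The difference $X^*-X_k$ solves the $k$-th state equation with initial value $0$, control $u^*-u_k$, and an added term $R_k$ satisfying
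\[
\E\sup_t|R_k|\le2\E\iint\gamma1_{\{\gamma>k\}}\big(|(z^*)^\circ|+|\E z^*|\big)\,d\nu\,dt .
\]
This tends to zero by dominated convergence. By \eqref{est}, $X_k\to X^*$ in $S^1_{\mathscr F}$.

Fix $j$. For $k\ge j$, the cost of $(u_k,X_k)$ computed with the $j$-th weights is at most $V_k$. By Fatou's lemma along a subsequence, the cost of $(u^*,X^*)$ computed with these weights is at most $v$. Letting $j\to\infty$ gives $J(s,\xi;u^*)\le v\le V$. Hence $V=v$ and $u^*$ is optimal. The first inequality in \eqref{gap} gives the error bound for every optimal control, and therefore also uniqueness.
\end{proof}

\section{Failure of the Stochastic Hamilton System and Interior Blow-up}

In \cite{TM} the feedback law is found by decoupling a Hamilton system with finite Riccati matrices. Both ingredients can fail, even for constant coefficients and bounded weights.

In this section $\Theta=\R\setminus\{0\}$, $\nu(d\theta)=|\theta|^{-1-\alpha}d\theta$ with $1<\alpha<2$, and $dL=\int\theta\,\tilde\mu(d\theta,dt)$. For predictable $\phi$ with $\|\phi\|_*<\infty$,
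\begin{equation}\label{stable}
\E\Big|\int_s^T\phi\,dL\Big|^2<\infty\quad\Longrightarrow\quad\phi=0\ \text{ a.e.}
\end{equation}
Indeed, the integral is then a square-integrable martingale. Its expected quadratic variation is $\|\phi\|^2\int\theta^2d\nu$, and $\int\theta^2d\nu=\infty$.

\begin{exa}\label{ex1}
Let $dX=(X_-+u)\,dL$, $X(0)=x\ne0$, and $J=\E\{\int_0^Tu^2dt+X(T)^2\}$. By \eqref{stable}, the only pair of finite cost is $X\equiv x$, $u\equiv-x$. The adjoint equation and stationarity condition of \cite[Theorem 3.1]{TM} would be
\[
dp=-\Big(\int\theta r\,d\nu\Big)dt+q\,dW+\int r\,\tilde\mu(d\theta,dt),\qquad p(T)=2x,\qquad 2u+\int\theta r\,d\nu=0,
\]
where the stochastic integrals are martingales. The last condition gives $\int\theta r\,d\nu=2x$. Then $p(t)+2xt$ is a martingale with a deterministic terminal value, so $r=0$. This contradicts $x\neq0$. Thus the optimal pair has no adjoint process.
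\end{exa}

\begin{exa}\label{ex2}
Let $T=2$ and
\[
dX_1=u\,dt,\quad dX_2=X_3\,dt+(X_1-u)\,dL,\quad dX_3=u\,dL,\qquad
J=\E\Big\{\int_s^2u^2dt+X_2(2)^2\Big\}.
\]
The process $Y=X_2+(2-t)X_3$ satisfies $dY=(X_1-(t-1)u)\,dL$ and $Y(2)=X_2(2)$. By \eqref{stable}, the cost is finite exactly when
\begin{equation}\label{exfb}
u=X_1/(t-1)\quad\text{a.e.}
\end{equation}
Then $u$ is constant in time on each side of $t=1$. If $s\le1$, the constant on $(1,2]$ is free, and its best value is $0$. Hence
\[
V(s,x)=\big(x_2+(2-s)x_3\big)^2+
\begin{cases}
x_1^2/(1-s),&s<1,\\
\infty\cdot1_{\{x_1\ne0\}},&s=1,\\
(2-s)x_1^2/(s-1)^2,&s>1.
\end{cases}
\]
The value blows up at $s=1$, and the gain in \eqref{exfb} is not integrable there. For $s\notin\{1,2\}$ and $x_1\ne0$, the optimal $X_3$ has infinite variance.
\end{exa}

\section{Riccati Equations and State Feedback Representation of Optimal Control}

\subsection{Derivation of Riccati Equations}

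We first give a meaning to $\dot P[x]+2\langle Px,b\rangle$ for a path of forms. Call such a path \emph{regular} if its resolvent $Z$ has the property that $Z(t)+ctI$ is nondecreasing on $[0,T]$ for some $c$. Then $Z$ may jump, but it is Borel and differentiable a.e., and $\dot Z$ is integrable. At a point $t\in(0,T)$ of differentiability, set
\begin{equation}\label{D}
\cD P(t)(x,b)=\sup\big\{2\langle y-x,b\rangle-\dot Z(t)[y]:\ Z(t)y=x\big\},
\qquad x\in\dom P(t),\ b\in\R^n .
\end{equation}
If $P$ is a differentiable matrix function, then $y=(I+P)x$ and \eqref{D} equals $\dot P[x]+2\langle Px,b\rangle$.

In general, $\dot Z(t)[q]=0$ for $q\in\ker Z(t)$, because $Z(\cdot)[q]$ has a minimum at $t$. Let $\pi$ be the orthogonal projection onto $\ker Z(t)$, and let $y_0=Z(t)^+x$. Substituting $y=y_0+q$ in \eqref{D} gives
\begin{equation}\label{Dexp}
\cD P(t)(x,b)=
\begin{cases}
2\langle y_0-x,b\rangle-\dot Z[y_0],&\pi(b-\dot Zy_0)=0,\\
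+\infty,&\text{otherwise}.
\end{cases}
\end{equation}
The condition in the first line says that $b$ is tangent to the moving subspace $\dom P(t)$.

For regular paths $P,\Pi$ we extend \eqref{Hcl} by
\begin{equation}\label{H}
\begin{aligned}
H(t;x,u)&=\cD P(t)(x,\bA z)+\ell(t)[z]+\cN(t,P(t))[z],\\
\hat H(t;x,u)&=\cD\Pi(t)(x,\hat\bA z)+\hat\ell(t)[z]+\hat\cN(t,P(t))[z].
\end{aligned}
\end{equation}

\begin{defn}
A pair of regular paths $(P,\Pi)$ is a \emph{solution} of the Riccati equations if, for a.e.\ $t$,
\begin{align}
\min_uH(t;x,u)&=0\quad\text{for all }x\in\dom P(t),& P(T)&=g,\label{R1}\\
\min_u\hat H(t;x,u)&=0\quad\text{for all }x\in\dom\Pi(t),& \Pi(T)&=\hat g.\label{R2}
\end{align}
For a \emph{supersolution}, the minima are only required to be $\le0$, and $P(T)\ge g$, $\Pi(T)\ge\hat g$. The same terms apply to $P$ and \eqref{R1} alone.
\end{defn}

For a supersolution, $H(t;\cdot)$ is a quadratic form on a subspace that projects onto $\dom P(t)$, and is $+\infty$ off this subspace. Also $H(t;0,u)\ge\delta|u|^2$. So the minimizer in $u$ is unique and linear in $x$. We write
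\begin{equation}\label{gain}
K(t)x=\operatorname*{arg\,min}_uH(t;x,u),\qquad \rho(t)[x]=-\min_uH(t;x,u),\qquad x\in\dom P(t).
\end{equation}
Put $K(t)=0$ on $(\dom P(t))^\perp$, and regard $\rho(t)$ as a form with domain $\dom P(t)$. Define $\hat K,\hat\rho$ from $\hat H$ in the same way, and set all four to zero on an exceptional Borel null set of times. These functions are Borel. Indeed, $K$ and $\rho$ are obtained by algebraic operations and Moore--Penrose inverses from $\bA$, $Z$, $\dot Z$ and the resolvent of the Borel family $\ell+\cN(P)$.

From now on $(P,\Pi)$ is the pair of Theorem \ref{exist}, with resolvents $Z,\hat Z$.

\begin{rmk}\label{second}
Once $P$ is known, \eqref{R2} is an instance of \eqref{R1}. Its drift is $\hat\bA$, it has no noise, and its weights are $\hat\ell+\hat\cN(P)$ and $\hat g$. The bounded weights $\hat\ell_k+\hat\cN_k(P_k)$ increase to $\hat\ell+\hat\cN(P)$, and $\Pi_k$ is the corresponding classical solution. Statements proved for $P$ therefore apply to $\Pi$.
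\end{rmk}

\begin{lem}\label{super}
Under Assumptions \ref{A1} and \ref{A2}, $(P,\Pi)$ is a supersolution, with $P(T)=g$ and $\Pi(T)=\hat g$.
\end{lem}

\begin{proof}
By Remark \ref{second} it suffices to treat $P$. The terminal condition is clear. Put $w_k=\ell_k+\cN_k(P_k)$. By monotone convergence, $w_k\uparrow w=\ell+\cN(P)$. For $y\in\R^n$, the classical equation gives
\begin{equation}\label{Zk}
\dot Z_k[y]=\min_u\big\{2\langle y-Z_ky,\bA(Z_ky,u)\rangle+w_k[(Z_ky,u)]\big\}.
\end{equation}
Since $0\le Z_k\le I$ and $w_k\ge\delta|u|^2$, we have $\dot Z_k\ge-cI$ with $c$ independent of $k$. Hence $P$ is regular. Fatou's lemma gives
\[
Z(b)[y]-Z(a)[y]\ge\int_a^b\liminf_k\dot Z_k(t)[y]\,dt,\qquad a<b .
\]
Thus, for a.e.\ $t$, we have $\dot Z(t)[y]\ge\liminf_k\dot Z_k(t)[y]$ for all $y\in\mathbb Q^n$. Fix such a $t\in(0,T)$ at which \eqref{Zk} holds for every $k$.

We use the following compactness fact, which also holds along subsequences. Suppose that $y_k\to y$, $x_k\to x$, $a_k\to a\in\R$, and that $z_k=(x_k,v_k)$ satisfies
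\[
2\langle y_k-x_k,\bA z_k\rangle+w_k[z_k]\le a_k .
\]
Then $v_k$ is bounded, because $w_k\ge\delta|u|^2$. Every cluster point $z$ of $z_k$ satisfies $2\langle y-x,\bA z\rangle+w[z]\le a$. To see this, replace $w_k$ by a fixed $w_j$, let $k\to\infty$, and then let $j\to\infty$.

Apply this fact first to the minimizers in \eqref{Zk} for rational $y$, and then to rational approximations of an arbitrary $y$. We find that for every $y\in\R^n$ there is $u$ with
\begin{equation}\label{everyy}
2\langle y-x,\bA z\rangle+w[z]\le\dot Z[y],\qquad x=Zy,\quad z=(x,u).
\end{equation}

It remains to find one $u$ that serves all $y$ with $Zy=x$. Fix $x\in\dom P(t)$. In the notation of \eqref{Dexp}, put
\[
\psi(u)=2\langle y_0-x,\bA z\rangle-\dot Z[y_0]+w[z],\qquad \beta(u)=\pi(\bA z-\dot Zy_0).
\]
Taking $y=y_0+q$ in \eqref{everyy} gives
\begin{equation}\label{lagr}
\inf_u\{\psi(u)+2\langle q,\beta(u)\rangle\}\le0\qquad\text{for all }q\in\ker Z .
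\end{equation}
The function $\psi$ is a strictly convex quadratic polynomial on the nonempty affine space $U=\{\psi<\infty\}$, and $\beta$ is affine. Suppose $0\notin\beta(U)$, and let $q_0$ be the point of $\beta(U)$ nearest to $0$. Then $\langle q_0,\beta\rangle=|q_0|^2>0$ on $U$, so a large multiple of $q_0$ violates \eqref{lagr}. Hence $\psi$ has a finite minimum subject to $\beta=0$. Taking for $2q$ a Lagrange multiplier of this problem, \eqref{lagr} shows that the minimum is $\le0$. By \eqref{Dexp}, it equals $\min_uH(t;x,u)$.
\end{proof}

\begin{lem}[Comparison]\label{comp}
Let Assumptions \ref{A1} and \ref{A2} hold. Every supersolution $\tilde P$ of \eqref{R1} satisfies $\tilde P\ge P$ on $[0,T]$. If $(\tilde P,\tilde\Pi)$ is a supersolution of \eqref{R1}--\eqref{R2}, then also $\tilde\Pi\ge\Pi$.
\end{lem}

\begin{proof}
Fix $k$, let $\tilde Z$ be the resolvent of $\tilde P$, and set
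\[
\varphi(t)=\max_{y\ne0}\frac{\tilde Z(t)[y]}{Z_k(t)[y]} .
\]
We show that $\varphi\le1$. The terminal condition gives $\varphi(T)\le1$. The function $Z_k$ is Lipschitz and uniformly positive definite, and $\tilde P$ is regular. Hence $\varphi(t)+c_0t$ is nondecreasing for some $c_0\ge0$.

Consider an interior time at which $\varphi>1$, the functions $\varphi,\tilde Z,Z_k$ are differentiable, and the Riccati relations for $\tilde P$ and $P_k$ hold. Choose a maximizer $y$ with $Z_k[y]=1$. Then $x:=\tilde Zy=\varphi Z_ky$, so
\[
\varphi y=x+P_kx,\qquad |x|\le\varphi .
\]
The quotient for this fixed $y$ touches $\varphi$ from below, so their derivatives agree. Since $\dot Z_k=-Z_k\dot P_kZ_k$, this gives
\begin{equation}\label{phi1}
\varphi\dot\varphi=\varphi\,\dot{\tilde Z}[y]+\dot P_k[x].
\end{equation}
By the supersolution property, there is $u$ such that $z=(x,u)$ satisfies
\begin{equation}\label{phi2}
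\dot{\tilde Z}[y]\ge2\langle y-x,\bA z\rangle+\ell[z]+\cN(\tilde P)[z].
\end{equation}
From $\tilde Z\le\varphi Z_k$ and \eqref{conj} we get $\varphi(I+\tilde P)\ge I+P_k$. Consequently,
\[
\varphi\,\cN(\tilde P)\ge\varphi\,\cN_k(\tilde P)\ge\cN_k(P_k)-(\varphi-1)\cN_k(I).
\]
Also $\varphi\ell\ge\ell_k$. Insert these bounds and \eqref{phi2} into \eqref{phi1}, and use Lemma \ref{classical}:
\begin{align*}
\varphi\dot\varphi&\ge H_k(t;x,u)-(\varphi-1)\big(2\langle x,\bA z\rangle+\cN_k(I)[z]\big)\\
&\ge\delta|u-K_kx|^2-c_1(\varphi-1)\big(|x|^2+|u-K_kx|^2\big).
\end{align*}
Here $c_1>0$ depends on $k$ but not on $t$. With $\eta=\min(1,\delta/c_1)$ we conclude that
\begin{equation}\label{phi3}
\dot\varphi\ge-2c_1(\varphi-1)\qquad\text{a.e.\ on }\{1<\varphi\le1+\eta\}.
\end{equation}

Suppose that $\varphi(t_0)>1$, and let $t_1=\inf\{t>t_0:\varphi(t)\le1\}$. Monotonicity of $\varphi+c_0t$ gives $\varphi(t)\le1+c_0(t_1-t)$ for $t\le t_1$. So $t_1>t_0$, $\varphi(t_1)\le1$, and $1<\varphi\le1+\eta$ on some interval $[t_2,t_1)$. The increment of a nondecreasing function is at least the integral of its derivative. Therefore, on this interval,
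\[
0<\varphi(t)-1\le-\int_t^{t_1}\dot\varphi\,dr\le2c_1\int_t^{t_1}(\varphi-1)\,dr .
\]
This contradicts Gronwall's lemma. Hence $\tilde P\ge P_k$ for every $k$, and so $\tilde P\ge P$.

Finally, $\hat\cN(\tilde P)\ge\hat\cN(P)$. Thus $\tilde\Pi$ is a supersolution of the equation described in Remark \ref{second}, and the first part gives $\tilde\Pi\ge\Pi$.
\end{proof}

\subsection{State Feedback Representation}

We can now prove the main result.

\begin{thm}\label{main}
Let Assumptions \ref{A1} and \ref{A2} hold.
\begin{enumerate}
\item[(i)] The pair $(P,\Pi)=\lim_k(P_k,\Pi_k)$ solves the Riccati equations \eqref{R1}--\eqref{R2} and lies below every supersolution. It is thus the unique minimal solution, and it does not depend on the approximation.
\item[(ii)] For every initial pair,
\[
V(s,\xi)=\E P(s)[\xi-\E\xi]+\Pi(s)[\E\xi].
\]
This is finite if and only if $\xi-\E\xi\in\dom P(s)$ a.s.\ and $\E\xi\in\dom\Pi(s)$.
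\item[(iii)] If $V(s,\xi)<\infty$, there is a unique optimal pair $(u,X)$. For a.e.\ $t$, almost surely, it satisfies $X(t)^\circ\in\dom P(t)$, $\E X(t)\in\dom\Pi(t)$ and
\begin{equation}\label{fb}
u(t)=K(t)\big(X(t-)-\E X(t)\big)+\hat K(t)\,\E X(t).
\end{equation}
The gains $K,\hat K$ are given by \eqref{gain} and do not depend on $(s,\xi)$.
\item[(iv)] The gains satisfy $\int_0^T(|KZ|^2+|\hat K\hat Z|^2)\,dt<\infty$. If $V(s,\xi)<\infty$ and the finite parts of $P$ and $\Pi$ are bounded on compact subsets of $[s,T)$, then the optimal pair is the only admissible pair from $(s,\xi)$ that satisfies \eqref{fb}.
\end{enumerate}
\end{thm}

\begin{proof}
Part (ii), and existence and uniqueness in (iii), follow from Theorem \ref{exist}. By Lemmas \ref{super} and \ref{comp}, $(P,\Pi)$ is the smallest supersolution. In particular, $K,\hat K,\rho,\hat\rho$ are defined.

\emph{Step 1: the feedback law.} With the convention $\infty\cdot0=0$, define new running weights
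\[
\ell'[z]=\ell[z]+\rho[x]+\infty\cdot|u-Kx|^2,\qquad
\hat\ell'[z]=\hat\ell[z]+\hat\rho[x]+\infty\cdot|u-\hat Kx|^2 .
\]
Keep all other data, and mark the objects of the new problem by a prime. The new weights satisfy Assumption \ref{A2}. By \eqref{gain}, for a.e.\ $t$,
\[
H'(t;x,Kx)=0\ \text{ on }\dom P(t),\qquad \hat H'(t;x,\hat Kx)=0\ \text{ on }\dom\Pi(t),
\]
where $H',\hat H'$ are formed from $(P,\Pi)$ and the new weights. So $(P,\Pi)$ is a supersolution for the new problem. Lemma \ref{comp} and Theorem \ref{exist}, applied to that problem, give $V'\le V$.

Let $V(s,\xi)<\infty$. Then the new problem has an optimal control $u'$, and
\[
V(s,\xi)\le J(s,\xi;u')\le J'(s,\xi;u')=V'(s,\xi)\le V(s,\xi).
\]
Hence $u'$ is the optimal control $u$ of the original problem, and the added nonnegative terms vanish along $(u,X)$. This proves (iii). It also gives
\begin{equation}\label{rho0}
\hat\rho(t)[\E X(t)]=0\qquad\text{for a.e.\ }t\in[s,T].
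\end{equation}

\emph{Step 2: equality in the Riccati equations.} For rational $s\in[0,T)$ and a standard basis vector $e$, consider the optimal pair starting from $(s,\hat Z(s)e)$. Let $m_{s,e}$ be the mean of its state. Its control satisfies
\[
\delta\|u\|^2\le\Pi(s)[\hat Z(s)e]=\hat Z(s)[e]-|\hat Z(s)e|^2\le1 .
\]
Since $\dot m_{s,e}=\hat\bA(m_{s,e},\E u)$, it follows that
\begin{equation}\label{near}
|m_{s,e}(t)-\hat Z(s)e|\le c\sqrt{t-s},
\end{equation}
with $c$ independent of $s$.

For a.e.\ $t$, the function $\hat Z$ is continuous at $t$, and \eqref{rho0} holds for all the countably many $m_{s,e}$ with $s<t$. The zero set of the form $\hat\rho(t)$ is a subspace, hence closed. Letting $s\uparrow t$ in \eqref{near} shows that it contains every $\hat Z(t)e$. These vectors span $\dom\Pi(t)$, which proves \eqref{R2}.

Now apply this conclusion to the problem without mean field. Equation \eqref{R1} is unchanged, so its smallest supersolution is still $P$. Choose equal approximations for the hatted and unhatted weights. Uniqueness in Lemma \ref{classical} gives $\Pi_k=P_k$ for that problem, so its limit pair is $(P,P)$. Its equation \eqref{R2} is then \eqref{R1}. This completes the proof of (i).

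\emph{Step 3: the gains.} Let $y\in\R^n$, $x=Zy$ and $z=(x,Kx)$. By \eqref{D},
\[
0=H(t;z)\ge2\langle y-x,\bA z\rangle-\dot Z[y]+\delta|Kx|^2 .
\]
Hence $|KZ|^2\le c(1+|\dot Z|)$, which is integrable. The same argument applies to $\hat K\hat Z$.

Under the additional hypothesis in (iv), $Z^+$ and $\hat Z^+$ are locally bounded on $[s,T)$. Since $K=KZZ^+$ and $\hat K=\hat K\hat Z\hat Z^+$, both gains are locally square integrable there. Let $(u,X)$ be the difference of two admissible pairs from $(s,\xi)$ that satisfy \eqref{fb}. If $X(a)=0$ and $a<b<T$, then \eqref{est} gives
\[
\E\sup_{[a,b]}|X|\le c\Big(\int_a^b(|K|^2+|\hat K|^2)\,dt\Big)^{1/2}\E\sup_{[a,b]}|X| .
\]
Each compact subinterval of $[s,T)$ splits into finitely many pieces on which the factor on the right is less than $1$. So $X=0$ on $[s,T)$, and $u=0$ a.e.
\end{proof}

\begin{rmk}
For classical data, Theorem \ref{main} reduces to Lemma \ref{classical}, that is, to the feedback and value formulas of \cite[Theorem 4.1]{TM}. The matrices there correspond to $2P$ and $2\Pi$. With that normalization, the terminal values and the term $N$ in $\Sigma_0$ in the arXiv version of \cite{TM} should carry a factor $2$.
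\end{rmk}

\begin{rmk}
Example \ref{ex2} shows that the two qualifications in the theorem are needed. There $P(s)[x]=V(s,x)$. Using the coefficient $(2-s)/(s-1)^2$ also for $s<1$ gives a larger solution of \eqref{R1}, with a smooth resolvent. So the solution in (i) is singled out only by minimality. Also, for $s<1$ every continuation $X_1=a(t-1)$ after time $1$ satisfies \eqref{exfb}. So closed-loop uniqueness in (iv) can fail without the boundedness hypothesis.
\end{rmk}

\subsection{Constant Coefficients and Indefinite Weights}

For constant data with a positive definite terminal weight, the domains can be computed in finitely many steps. We use a variant of the controlled invariant subspace algorithm \cite{Wonham}. For a subspace $\cW\subset\R^n$ let
\[
\cU(\cW)=\{z=(x,u)\in\dom\ell:\ x,\ \bA z,\ \bC_iz\in\cW\text{ for all }i,\ \ \bE z\in L^2(\nu;\cW)\}.
\]
Put $\cV_0=\R^n$, and let $\cV_{j+1}$ be the projection of $\cU(\cV_j)$ onto the $x$-coordinate. These subspaces decrease and are constant for $j\ge n$. Set $\cV=\cV_n$. Define $\hat\cV$ by the same recursion, using
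\[
\hat\cU(\cW)=\{z\in\dom\hat\ell:\ x,\ \hat\bA z\in\cW,\ \ \hat\bC_iz\in\cV\text{ for all }i,\ \ \hat\bE z\in L^2(\nu;\cV)\}.
\]

\begin{cor}
Let Assumptions \ref{A1} and \ref{A2} hold with data independent of $t$. Suppose that $g,\hat g\in S^n_+$ and that $g$ is positive definite. Then $\dom P(t)=\cV$ and $\dom\Pi(t)=\hat\cV$ for all $t<T$. The finite parts solve the classical equations of Lemma \ref{classical}, with $z$ restricted to $\cU(\cV)$ and $\hat\cU(\hat\cV)$ and with terminal values $g|_{\cV}$ and $\hat g|_{\hat\cV}$. The gains are bounded.
\end{cor}

\begin{proof}
Work first in the problem without mean field, whose value is $P(t)[x]$. Zero cost forces $u=0$ and $X(T)=0$, hence $e^{A(T-t)}x=0$. So $P(t)$ is positive definite on its domain.

Suppose that $\dom P(t)\subset\cV_j$ for all $t<T$. Then $\ran\dot Z\subset\cV_j$. Since $H(t;x,Kx)$ is finite, \eqref{noise} and \eqref{Dexp} give $(x,Kx)\in\cU(\cV_j)$ for $x\in\dom P(t)$ and a.e.\ $t$. Thus $Z(t)[q]=0$ for a.e.\ $t$ whenever $q\perp\cV_{j+1}$. Regularity gives $Z(t)\le Z(t')+c(t'-t)I$ for $t'>t$, which extends this to every $t<T$. By induction, $\dom P(t)\subset\cV$, and by Theorem \ref{main}(iii) optimal pairs take values in $\cU(\cV)$.

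Write the elements of $\cU(\cV)$ as $(x,K_0x+v)$. Here $x\in\cV$, $v$ ranges over $U_0=\{v:(0,v)\in\cU(\cV)\}$, and $K_0:\cV\to U_0^\perp$ is linear. With state $x$ and control $v$, the problem has classical data. Its admissible pairs are admissible for the unrestricted problem, and they include the optimal ones. So $P(t)$ is finite on $\cV$ and equals there the classical solution of the restricted problem. The minimizer in \eqref{gain} is then the classical one, which is bounded.

For $t<T$, the weight $\hat\ell+\hat\cN(P(t))$ has a constant domain and a bounded finite part. The induction and the reduction therefore apply to the noise-free problem of Remark \ref{second}, where positive definiteness is not needed. This gives the statements about $\Pi$.
\end{proof}

Finally, we combine Theorem \ref{main} with the method of equivalent cost functionals, or relaxed compensators \cite{Yu,LLY,WW}. Let each weight now be the sum of a bounded Borel symmetric matrix of arbitrary sign and a Borel family of forms. To avoid $\infty-\infty$, use only controls in
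\[
\mathcal A_2=\{u\in\mathcal A:\ \E|X(T)|^2<\infty\},
\]
with $\inf\emptyset=\infty$. For Lipschitz $Y,\hat Y:[0,T]\to S^n$ put $g^Y=g-Y(T)$, $\hat g^Y=\hat g-\hat Y(T)$ and
\begin{align*}
\ell^Y[z]&=\ell[z]+\dot Y[x]+2\langle Yx,\bA z\rangle+\cN(Y)[z]&&\text{if }\bE z\in L^2(\nu),\\
\hat\ell^Y[z]&=\hat\ell[z]+\dot{\hat Y}[x]+2\langle\hat Yx,\hat\bA z\rangle+\hat\cN(Y)[z]&&\text{if }\hat\bE z\in L^2(\nu).
\end{align*}
Each running weight is $+\infty$ where its condition fails.

\begin{cor}\label{indef}
Let Assumption \ref{A1} hold. Suppose that, for some $Y,\hat Y$, the transformed weights satisfy Assumption \ref{A2} and $g^Y\ge\delta I$. Let $(P^Y,\Pi^Y)$ be their minimal Riccati solution. Then
\[
\inf_{u\in\mathcal A_2}J(s,\xi;u)=\E\,(Y+P^Y)(s)[\xi^\circ]+(\hat Y+\Pi^Y)(s)[\E\xi].
\]
If this is finite, the minimizer is unique and satisfies \eqref{fb} with the gains of the transformed problem.
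\end{cor}

\begin{proof}
Let $u\in\mathcal A_2$, and let $\Phi$ be a fundamental matrix of $A$. By \eqref{short} and \eqref{bdg}, the process $\Phi^{-1}X^\circ-\int_s^\cdot\Phi^{-1}Bu^\circ dt$ is a martingale. Its terminal value is square integrable, so Doob's inequality gives $X\in S^2_{\mathscr F}$. In particular, $J$ is well defined in $(-\infty,\infty]$, and the martingale part of $X$ is square integrable. The expected quadratic variation of this part is
\[
\E\int_s^T\big(\cN(I)[z^\circ]+\hat\cN(I)[\E z]\big)dt<\infty .
\]
It\^o's formula for $Y[X^\circ]+\hat Y[\E X]$ now gives
\[
J(s,\xi;u)=\E Y(s)[\xi^\circ]+\hat Y(s)[\E\xi]+J^Y(s,\xi;u),
\]
where $J^Y$ is the transformed cost. Conversely, $J^Y<\infty$ implies $u\in\mathcal A_2$, because $g^Y\ge\delta I$. Theorem \ref{main}, applied to $J^Y$, finishes the proof.
\end{proof}

\begin{rmk}
Corollary \ref{indef} contains the usual indefinite case. Suppose that $\sup_t\int\gamma^2d\nu<\infty$, that the weights are bounded, and that the matrix Riccati equations have a solution for which the $uu$-blocks in \eqref{Hcl} are uniformly positive. By continuous dependence, this remains true for small $\varepsilon>0$ after lowering $\ell,\hat\ell$ by $\varepsilon|u|^2$ and $g$ by $\varepsilon I$. The perturbed solution serves as $(Y,\hat Y)$, with $\delta=\varepsilon$.
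\end{rmk}

\end{document}
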